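# Where the Niche Strays – A Sharp Threshold for Popularity Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Shashidhar et al. model popularity bias as a feedback loop between an online classifier and the arrival rates of two user classes. Their main theorem gives a state-dependent level $p^*$ of the majority fraction $p$ above which niche users begin to leave, and a further monotonicity condition for them to leave permanently. We determine the long-run outcome. For a general convex loss and arbitrary covariances, every trajectory converges, and we give an exact criterion for niche extinction. For the squared loss, let $\psi$ be the angle between the class means and let $\kappa$ bound the condition numbers of the covariances. If $\psi$ is acute and $\tan(\psi/2)\le 2/(\kappa+1)$, each initial state has a critical fraction $p_+$ such that the niche class dies out if and only if $p>p_+$. The constant $2/(\kappa+1)$ is optimal for every $\kappa$. The threshold also exists for the logistic and hinge losses with isotropic features, and it governs the original stochastic process as the step sizes shrink.

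## 1 Introduction

A recommendation system (RS) learns mostly from the users who visit it most, and users who are served badly visit less. Shashidhar et al. [1] turned this loop into a two-time-scale stochastic approximation with a popular class and a niche class. The slow variables are the two walk-up rates, and popularity bias is convergence of these rates to $(1,0)$.

Their main result [1, Theorem 4.2] concerns the squared loss. It states that the rates move towards $(1,0)$ while $p$ exceeds a quantity $p^*$, and that they converge there if and only if a second inequality holds, whose role is to make $p^*$ monotone. However, $p^*$ depends on the current state and on $p$ itself, so it describes only the present direction of motion. An example in [1, Section 4.4] starts with $p<p^*$ and still loses the niche class. This leaves open which values of $p$ lead to popularity bias, and whether they even form an interval.

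We answer these questions with four results. First, for a general convex loss and all covariances, every trajectory converges, and extinction has a necessary and sufficient criterion (Theorem 4.1). Second, under an explicit condition on the means and covariances, two critical fractions separate the outcomes $(0,1)$, $(1,1)$ and $(1,0)$ (Theorem 4.2, our main result). From every interior state, bias sets in strictly before the test $p>p^*$ detects it. Third, the explicit condition cannot be weakened, and without it the outcome can alternate arbitrarily often as $p$ grows (Theorem 4.3). The same construction shows that the "only if" in [1, Theorem 4.2] is false in general. Fourth, the user-by-user stochastic process converges almost surely and obeys the same thresholds when the steps are small (Theorem 4.4).

## 2 Related Work

The model is due to [1], which lists general convex losses as future work. Our comparisons refer to the statements in its main text. Hashimoto et al. [2] showed that repeated loss minimisation can drive away a minority. Zhang et al. [3] proved that disparity grows under a monotonicity condition, which they verify when retention is a function of a group's own term in the objective. Dean et al. [4], and Saig and Rosenfeld [5] for oracle classifiers, obtain potential functions because users respond to the quantity being optimised. That structure is absent here, since the learner minimises a surrogate loss while users respond to accuracy. It is also shown in [5] that surrogate losses can stabilise coexistence, an effect related to Theorem 4.3(a). Medepalli [6] studies a phase boundary for a different phenomenon, the collapse of user embeddings.

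Several tools are borrowed. Lemma 3.2 uses the standard revealed-preference exchange argument. Our single-crossing property is a sign-only relative of the condition in [3], named after [7]. Max-type Lyapunov functions built on a separating curve come from small-gain theory [8, 9], and our comparison of orbits follows the idea of rotated vector fields [10]. The stochastic argument adapts the ODE method [12, 13, 14].

## 3 Dynamic Model Formulation

**User classes.** Class 1 is popular and has label $y=+1$. Class 2 is niche and has label $y=-1$; it is indexed by $-1$ in [1]. Their population shares are $p_1=p\in(0,1)$ and $p_2=1-p$.

**Arrival dynamics.** The walk-up rates are $\alpha=(\alpha_1,\alpha_2)\in[0,1]^2$. At each step a user of class $i$ arrives with probability $w_i=p_i\alpha_i$, and otherwise nobody arrives. We call $w=(w_1,w_2)$ the weights.

**User features.** A user with feature vector $X$ has signed feature $Z=yX$. If $\mu_1,\mu_{-1}$ are the class means of $X$, put $m_1=\mu_1$ and $m_2=-\mu_{-1}$.

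**Assumption 1.** In class $i$, $Z\sim\mathcal N(m_i,\Sigma_i)$ with $\Sigma_i\succ0$. The vectors $m_1,m_2\in\mathbb R^d$ are linearly independent.

**Parameter updates.** The RS predicts $\operatorname{sign}(\theta^\top X)$ and is trained on $\phi(\theta^\top Z)+\frac\lambda2|\theta|^2$, where $\lambda>0$.

**Assumption 2.** The loss $\phi\ge0$ is convex and differentiable at $0$, with $\phi'(0)<0$. Its right derivative satisfies $|\phi'(z)|\le C(1+|z|)$.

This covers the squared loss $\frac12(1-z)^2$ of [1], the logistic loss $\log(1+e^{-z})$ and the hinge loss $(1-z)_+$. Set $Z_t=0$ when nobody arrives. Let $\chi_{i,t}$ be $+1$ if a class-$i$ user arrives and is classified correctly, $-1$ if such a user is misclassified, and $0$ otherwise. With $\Pi$ denoting clipping to $[0,1]^2$, the process is

$$\theta_{t+1}=\theta_t-\eta_t\big(\phi'(\theta_t^\top Z_t)Z_t+\lambda\theta_t\big),\qquad \alpha_{t+1}=\Pi(\alpha_t+\delta_t\chi_t).\tag{1}$$

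### 3.1 Two-Time-Scale Reduction

**Assumption 3.** The step sizes are deterministic and positive, with $\sum\eta_t=\sum\delta_t=\infty$, $\sum\eta_t^2<\infty$ and $\delta_t/\eta_t\to0$.

Assumptions 1–3 hold throughout. Let $R_i(\theta)=\mathbb E\,\phi(\theta^\top Z)$ be the risk of class $i$. For $w\in[0,\infty)^2$, let $\theta^*(w)$ minimise

$$L(\theta,w)=w_1R_1(\theta)+w_2R_2(\theta)+\tfrac\lambda2|\theta|^2 .$$

The *margin* of class $i$ is $s_i(w)=m_i^\top\theta^*(w)$. When $p$ is fixed we also regard it as a function of $\alpha$. With $\Phi$ the standard normal distribution function, put

$$h_i(w)=2\Phi\Big(s_i\big/\sqrt{\theta^{*\top}\Sigma_i\theta^*}\Big)-1,\qquad f_i(\alpha)=w_ih_i(w),\qquad f(0)=0 .$$

The reduced system of [1] is

$$\dot\alpha_i=f_i(\alpha)\ \text{ if }\alpha_i<1,\qquad \dot\alpha_i=\min\{f_i(\alpha),0\}\ \text{ if }\alpha_i=1.\tag{2}$$

When $\alpha_i>0$, the drift $f_i$ has the sign of $s_i$. We call class $i$ *saturated* when $\alpha_i=1$.

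**Lemma 3.1.** The map $\theta^*$ is Lipschitz on bounded sets, and it is non-zero and real-analytic at every $w\ne0$. Equation (2) has a unique solution from each state, which depends continuously on that state and on $p$. Positive rates stay positive.

For the squared loss, let $A=\sum_iw_i(\Sigma_i+m_im_i^\top)+\lambda I$. The threshold of [1] is

$$p^*=\frac{\alpha_2\|\mu_{-1}\|^2_{A^{-1}}}{\alpha_1\langle\mu_1,\mu_{-1}\rangle_{A^{-1}}+\alpha_2\|\mu_{-1}\|^2_{A^{-1}}},$$

where the inner product is assumed positive. Since $s_2=w_2\|\mu_{-1}\|^2_{A^{-1}}-w_1\langle\mu_1,\mu_{-1}\rangle_{A^{-1}}$, the test $p>p^*$ says exactly that $s_2<0$.

### 3.2 Characterising System Equilibria

Write $w\preceq w'$ if $w_1\le w_1'$ and $w_2\ge w_2'$, so that $w'$ favours class 1 at least as much as $w$ does. Write $w\prec w'$ if also $w\neq w'$.

**Lemma 3.2.** Let $w\preceq w'$ be non-zero. If $s_2(w)\le0$, then $s_1(w')>0$. In particular, the margins are never both non-positive. Also, $s_i>0$ on the positive $w_i$-axis.

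**Lemma 3.3.** Fix $p$. There is a continuous, strictly increasing function $\gamma$ on $[0,1]$, with $\gamma(0)=0$ and $\gamma(1)\ne1$, such that for $\alpha\ne0$

$$\gamma(\alpha_1)\ge\alpha_2\ \Rightarrow\ s_1>0,\qquad \alpha_2\ge\gamma(\alpha_1)\ \Rightarrow\ s_2>0 .$$

Each $s_j$ has finitely many zeros on the edge where the other class is saturated. The equilibria of (2) are the origin and finitely many points on these two edges.

We say that class 1 *leads* in the first case and class 2 *leads* in the second.

**Proof sketch.** Giving a class more weight and its rival less cannot raise the risk of the first while lowering that of the second. This orders the two regions of non-positive margin, so an increasing curve fits between them. Full proofs of all three lemmas are in supplementary Section A.

## 4 Convergence Analysis

### 4.1 Global Convergence and an Exact Extinction Criterion

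**Theorem 4.1.** Let $\alpha(t)$ solve (2) from $\alpha^0\in(0,1]^2$.

(a) After a finite time, one class stays saturated and the other rate is monotone. The orbit converges to a non-zero equilibrium.

(b) The limit is $(1,0)$ if and only if the orbit visits a state $\alpha$ such that $s_2<0$ throughout $[\alpha_1,1]\times(0,\alpha_2]$.

(c) If $s_2(\alpha^0)\le0$ and the limit is $(1,0)$, then the limit is $(1,0)$ from every state $(\alpha_1^0,x)$ with $0<x<\alpha_2^0$.

(d) Let $\rho$ be the value of $s_2$ at $w=(1,0)$. For all $p$ sufficiently close to $1$, the limit is $(1,0)$ if $\rho<0$, and it is not $(1,0)$ if $\rho>0$. For the squared loss, $\rho$ has the sign of $-\mu_1^\top(\Sigma_1+\lambda I)^{-1}\mu_{-1}$.

**Intuition.** A leading class grows until it saturates, so the system cannot cycle or collapse. Part (b) contains the sufficient condition behind [1, Theorem 4.2]: if $p>p^*$ initially and $p^*$ does not increase in the direction of $(1,0)$, the criterion is met at time zero. Part (c) shows that, among states where the niche is not growing, there is always a threshold in the initial niche rate.

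**Proof sketch.** The function $U=\max\{\gamma(\alpha_1),\alpha_2\}$ never decreases, and it stalls only when the leader is saturated. The remaining motion is one-dimensional. See supplementary Section B.

### 4.2 A Sharp Threshold for Popularity Bias

Let $\psi\in(0,\pi)$ be the angle between $\mu_1$ and $\mu_{-1}$. Let $\kappa\ge1$ be an upper bound on the condition numbers of $\Sigma_1$ and $\Sigma_2$.

We say that the model is *single-crossing* (SC) if $s_2<0$ on the positive $w_1$-axis, $s_1<0$ on the positive $w_2$-axis, and for all $w\prec w'$ in $(0,\infty)^2$,

$$s_2(w)\le0\ \Rightarrow\ s_2(w')<0,\qquad s_1(w')\le0\ \Rightarrow\ s_1(w)<0 .$$

Under SC, each $\alpha\in(0,1]^2$ has a unique value $P(\alpha)\in(0,1)$ of $p$ at which $s_2(p\alpha_1,(1-p)\alpha_2)=0$. The test $p>p^*$ at $\alpha$ then reads $p>P(\alpha)$.

**Theorem 4.2.** The model is SC in each of the following cases:

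(i) the loss is squared and
$$\psi<\frac\pi2,\qquad \tan\frac\psi2\le\frac{2}{\kappa+1};\tag{3}$$

(ii) the loss is logistic or hinge, $\Sigma_i=\sigma_i^2I$, and $\psi<\pi/2$.

In every SC model, each $\alpha^0\in(0,1]^2$ has critical fractions $0<p_-\le p_+<1$ such that

$$\begin{aligned}\alpha(t)\to(1,0)&\iff p>p_+,\\ \alpha(t)\to(0,1)&\iff p<p_-,\end{aligned}$$

and $\alpha(t)\to(1,1)$ whenever $p_-<p<p_+$. The numbers $p_\pm$ are exactly the values of $p$ for which the orbit comes to rest at a state with a zero margin. Moreover,

$$P(1,\alpha^0_2)\le p_+\le P(\alpha^0),\tag{4}$$

and the second inequality is strict if $\alpha_1^0<1$.

**Intuition.** Under SC, a class that starts to decline never recovers. Before that moment both classes grow, and raising $p$ tilts the orbit towards the popular class. Condition (3) does not involve the state, $p$, $\lambda$, the dimension or the lengths of the means. From every interior state, the interval $(p_+,P(\alpha^0))$ is non-empty, and for $p$ in it the niche first grows and then dies out. The reversal observed in [1] is therefore a general feature of SC models.

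**Proof sketch.** We compare the orbits for two values of $p$ in weight coordinates, where the margins do not depend on $p$. For case (i), the derivatives that control the sign of $s_2$ are inner products of a dual basis, which Kantorovich's inequality bounds. Case (ii) reduces to a scalar optimisation. See supplementary Section C.

### 4.3 Optimality of the Angle Condition

**Theorem 4.3.** Let the loss be squared.

(a) For every pair $(\psi,\kappa)$ violating (3), there is an instance in dimension $3$ for which no critical fractions as in Theorem 4.2 exist. If $\psi<\pi/2$, there is an open set of pairs $(p,\alpha^0)$ with $p>p^*$ whose limit is $(1,x)$ for some $0<x<1$.

(b) Let $d\ge2$, and let $0<t_1<\dots<t_{d-1}<1$ cut $(0,1)$ into $d$ open intervals. There is an instance in dimension $d$ with the following property. For $p$ in an odd-numbered interval, $(1,0)$ attracts all nearby states. For $p$ in an even-numbered interval, it attracts no state of $(0,1]^2$.

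(c) There are orbits converging to $(1,0)$ along which the second condition of [1, Theorem 4.2] fails at all times.

**Intuition.** With anisotropic noise, changing a weight changes the metric in which the means are compared. A larger niche class can then receive worse service, and a larger majority can help the niche. In (b), a single initial state near $(1,0)$ sees its outcome alternate $d-1$ times as $p$ increases.

**Proof sketch.** Part (a) makes every estimate behind (3) tight. Parts (b) and (c) use a partial-fraction expansion. See supplementary Section D.

### 4.4 The Stochastic Process

**Theorem 4.4.** Run (1) from a fixed pair $(\theta^0,\alpha^0)$, starting at step index $n$.

(a) Almost surely, $\alpha_t$ converges to an equilibrium $\alpha_\infty$ of (2), and $\theta_t$ converges to the corresponding $\theta^*$.

(b) Suppose the model is SC, $\alpha^0\in(0,1]^2$ and $p\ne p_\pm$. Then the probability that $\alpha_\infty$ is the corner given by Theorem 4.2 tends to $1$ as $n\to\infty$.

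**Intuition.** Large early steps can remove a class by chance, so (b) needs small steps. No boundedness of $\theta_t$ is assumed. Nor do we assume Lipschitz mean drifts, as [1] does; the accuracy is in fact discontinuous at $\theta=0$.

**Proof sketch.** The classifier tracks $\theta^*$, so the rates shadow (2). The level sets of $U$ then act as one-way barriers. See supplementary Section E.

## 5 Worked Examples

The numbers below come from formulas, and no simulation is used. For the squared loss with $\Sigma_i=\sigma_i^2I$, put $c=\mu_1^\top\mu_{-1}$, $b=|\mu_{-1}|^2$ and $D=|\mu_1|^2b-c^2$. By equation (6) below, $P(\alpha)$ is the root in $(0,1)$ of the quadratic equation in $p$

$$(cw_1-bw_2)(\sigma_1^2w_1+\sigma_2^2w_2+\lambda)=Dw_1w_2 .$$

When $\alpha_1^0=1$, the bounds in (4) coincide and this root is exactly $p_+$.

**The baseline of [1].** Take $\mu_1=(2,5)$, $\mu_{-1}=(-0.5,2)$, $\Sigma_1=5I$, $\Sigma_2=3I$, $\lambda=1$ and $\alpha^0=(\frac12,\frac12)$. Then (4) gives $0.303<p_+<5/11$. So the niche dies out at $p=0.5$ and survives at $p=0.25$, as the simulations in [1] suggested.

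**An anisotropic instance.** The instance of [1, Section 5.4] has $\tan(\psi/2)\approx0.37$ and $2/(\kappa+1)\approx0.61$. Theorem 4.2 therefore applies to it from every state in $(0,1]^2$.

## 6 Conclusion & Future Work

In the model of [1], trajectories always converge and niche extinction has an exact criterion. For the squared loss, (3) is exactly the condition on $(\psi,\kappa)$ that guarantees the three-phase picture in $p$.

Three questions remain. We do not know the optimal angle condition for the logistic and hinge losses with anisotropic features. We have not excluded that the stochastic process stops at an unstable edge equilibrium with small positive probability. Finally, our arguments are planar and do not cover three or more classes.

## References

[1] S. Shashidhar, L. Prabhat, A. Agarwal, D. Manjunath, K. Bhukar, T. Khandelwal. Stay or Stray – A dynamical systems viewpoint of popularity bias. arXiv:2608.10474, 2026.

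[2] T. Hashimoto, M. Srivastava, H. Namkoong, P. Liang. Fairness without demographics in repeated loss minimization. ICML, 2018.

[3] X. Zhang, M. M. Khalili, C. Tekin, M. Liu. Group retention when using machine learning in sequential decision making. NeurIPS, 2019.

[4] S. Dean, M. Curmei, L. Ratliff, J. Morgenstern, M. Fazel. Emergent specialization from participation dynamics and multi-learner retraining. arXiv:2206.02667.

[5] E. Saig, N. Rosenfeld. Evolutionary prediction games. NeurIPS, 2025.

[6] S. Medepalli. Between-user collapse under popularity-biased feedback. arXiv:2608.02548, 2026.

[7] P. Milgrom, C. Shannon. Monotone comparative statics. Econometrica, 1994.

[8] Z.-P. Jiang, I. Mareels, Y. Wang. A Lyapunov formulation of the nonlinear small-gain theorem for interconnected ISS systems. Automatica, 1996.

[9] S. Dashkovskiy, B. Rüffer, F. Wirth. Small gain theorems for large scale systems and construction of ISS Lyapunov functions. SIAM J. Control Optim., 2010.

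[10] G. F. D. Duff. Limit-cycles and rotated vector fields. Ann. of Math., 1953.

[11] P. Dupuis, A. Nagurney. Dynamical systems and variational inequalities. Ann. Oper. Res., 1993.

[12] V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge University Press, 2008.

[13] H. Kushner, G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, 2003.

[14] M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.

[15] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

---

# Supplementary Material

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

For every $\theta$, the loss is almost surely differentiable at $\theta^\top Z$. Dominated convergence gives $\nabla R_i(\theta)=\mathbb E[\phi'(\theta^\top Z)Z]$. Hence $\nabla_\theta L(0,w)=\phi'(0)(w_1m_1+w_2m_2)\neq0$ for $w\ne0$, and so $\theta^*(w)\ne0$.

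For $\theta\ne0$, $R_i(\theta)$ is the integral of a function of at most quadratic growth against the normal density with mean $\theta^\top m_i$ and variance $\theta^\top\Sigma_i\theta>0$. It is therefore real-analytic there. Since $\nabla^2_\theta L\succeq\lambda I$, the analytic implicit function theorem applies to $\theta^*$. Strong convexity also gives

$$\lambda|\theta^*(w)-\theta^*(w')|\le\sum_i|w_i-w_i'|\,|\nabla R_i(\theta^*(w'))| .$$

Taking $w'=0$ shows that $\theta^*$ is bounded on bounded sets, and the Lipschitz bound follows.

Thus $f$ is continuous, is locally Lipschitz away from $0$, and satisfies $|f_i|\le\alpha_i$. The last bound gives $e^{-t}\alpha_i(0)\le\alpha_i(t)\le e^t\alpha_i(0)$. So a non-zero orbit stays away from $0$ on bounded time intervals, and the flow is continuous at the origin.

A projected ODE on a box with a Lipschitz field has a unique absolutely continuous solution [11]. Two solutions with fields $f$ and $\tilde f$ satisfy

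$$\tfrac12\tfrac{d}{dt}|\alpha-\tilde\alpha|^2\le(\alpha-\tilde\alpha)^\top\big(f(\alpha)-\tilde f(\tilde\alpha)\big),$$

so Grönwall's inequality gives continuous dependence on the state and on $p$. ∎

### A.2 Proof of Lemma 3.2

Put $g_i(w)=\phi(0)-R_i(\theta^*(w))$. For $w\ne0$, the inequality $L(\theta^*,w)<L(0,w)$ gives $w_1g_1+w_2g_2>0$. Convexity gives $R_i(\theta^*)\ge\phi(0)+\phi'(0)s_i$, so $s_i\le0$ implies $g_i\le0$. This proves the claim about the axes.

Suppose that $w\preceq w'$, $s_2(w)\le0$ and $s_1(w')\le0$. Then $g_2(w)\le0<g_1(w)$ and $g_1(w')\le0<g_2(w')$. In particular $w\ne w'$. Adding $L(\theta^*(w),w)\le L(\theta^*(w'),w)$ to the same inequality with $w$ and $w'$ exchanged yields

$$\sum_i(w_i'-w_i)\big(g_i(w')-g_i(w)\big)\ge0 .$$

Both terms are non-positive, and at least one is negative because $w\ne w'$. This is a contradiction. ∎

### A.3 Proof of Lemma 3.3

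Let $D_i=\{\alpha\in[0,1]^2\setminus\{0\}:s_i\le0\}$, so that $D_i\cup\{0\}$ is compact. For $a>0$ define

$$\underline\gamma(a)=\max\{\alpha_2:\alpha\in D_2\cup\{0\},\ \alpha_1\le a\},\qquad \overline\gamma(a)=\min\{\alpha_2:\alpha\in D_1,\ \alpha_1\ge a\},$$

with $\overline\gamma(a)=2$ if the last set is empty. Both functions are non-decreasing. By compactness, $\underline\gamma$ is upper semicontinuous and $\overline\gamma$ is lower semicontinuous. Lemma 3.2 gives $\underline\gamma<\overline\gamma$ and $\underline\gamma(0+)=0$.

Each $a\in(0,1]$ therefore has an $\epsilon>0$ with $\underline\gamma(a+\epsilon)<\overline\gamma(a-\epsilon)$. Covering compact subintervals, we obtain points $a_{-1}=a_0=1>a_1>a_2>\cdots\to0$ with $\underline\gamma(a_{k-1})<\overline\gamma(a_{k+1})$ for all $k\ge0$. Choose inductively

$$\gamma_k\in\big(\underline\gamma(a_{k-1}),\overline\gamma(a_{k+1})\big),\qquad \gamma_k<\underline\gamma(a_{k-1})+2^{-k},$$

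with $\gamma_0\ne1$ and $\gamma_k<\gamma_{k-1}$ for $k\geq1$. This is possible because $\gamma_{k-1}>\underline\gamma(a_{k-2})\ge\underline\gamma(a_{k-1})$. Set $\gamma(a_k)=\gamma_k$ and $\gamma(0)=0$, and interpolate linearly. On $[a_{k+1},a_k]$,

$$\underline\gamma\le\underline\gamma(a_k)<\gamma_{k+1}\le\gamma\le\gamma_k<\overline\gamma(a_{k+1})\le\overline\gamma .$$

Together with the statement about the axes, this gives both implications. In particular, at a non-zero equilibrium every leader is saturated.

It remains to count zeros, and by symmetry we treat the edge $\alpha_1=1$. The function $w_2\mapsto s_2(p,w_2)$ is analytic on $[0,\infty)$. Wherever it is non-positive, $L(0,w)-L(\theta^*,w)\le p\,\phi(0)$. But if $\theta$ is a fixed small positive multiple of $m_2$, then $R_2(\theta)<\phi(0)$, so $L(0,w)-L(\theta,w)\to\infty$ as $w_2\to\infty$. The function is thus positive for large $w_2$, and it has finitely many zeros in $[0,1-p]$. ∎

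## B Proof of Theorem 4.1

Let $U(\alpha)=\max\{\gamma(\alpha_1),\alpha_2\}$, and define

$$S_1=\{\alpha_1=1,\ U=\gamma(1)\},\qquad S_2=\{\alpha_2=1,\ U=1\}.$$

These compact sets lie on different levels of $U$, and $s_i>0$ on $S_i$.

At a non-zero state, a leader has a positive rate and a positive margin. For a short time its rate therefore increases strictly, or remains at $1$. Hence $U$ is non-decreasing along orbits, and it increases immediately from every non-zero state outside $S_1\cup S_2$. This gives the following fact.

**(★)** A non-empty forward-invariant set on which $U$ is constant is $\{0\}$, or lies in $S_1$, or lies in $S_2$.

**Part (a).** Along the orbit, $U$ increases to a positive limit. By (★), the limit set of the orbit lies in some $S_i$. Near $S_i$ the drift $f_i$ is bounded below by a positive constant, so $\alpha_i$ reaches $1$ in finite time and stays there. The other rate then solves a scalar autonomous equation with unique solutions. It is monotone and converges, and the limit is an equilibrium. We also note that $U$ eventually equals its value on $S_i$.

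**Part (b).** Suppose the orbit visits such a state $\alpha$. By Lemma 3.2, $s_1>0$ on $[\alpha_1,1]\times[0,\alpha_2]$. Within this rectangle the first rate cannot decrease and the second cannot increase, so the rectangle is forward invariant. Its only equilibrium is $(1,0)$.

Conversely, suppose the limit is $(1,0)$. By (a), from some time $t$ onwards $\alpha_1=1$ and $\alpha_2$ decreases through every point of $(0,\alpha_2(t)]$. None of these points is an equilibrium, so $s_2<0$ at all of them.

**Part (c).** Let $\alpha'$ be the orbit from $(\alpha_1^0,x)$. It suffices to show that the two orbits share a point, so suppose they do not. Put $Y(\alpha)=\alpha_2-\gamma(\alpha_1)$, and note that the pair $(U,Y)$ determines $\alpha$. Since $s_2(\alpha^0)\le0$, both orbits start on the level $U=\gamma(\alpha_1^0)$.

The set $\{(t,t'):U(\alpha(t))=U(\alpha'(t'))\}$ is connected. Indeed, its part between $(0,0)$ and any given member is compact and maps continuously, under the common value of $U$, onto an interval with rectangles as fibres. On this set $Y(\alpha(t))-Y(\alpha'(t'))$ never vanishes, and it is positive at $(0,0)$. So it is positive throughout.

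Suppose $\alpha'$ reaches the level $\gamma(1)$ at a time $t'$. For large $t$, $\alpha(t)$ is on that level and $Y(\alpha(t))\to-\gamma(1)$. Hence $Y(\alpha'(t'))\le-\gamma(1)$, which contradicts $\alpha_2'(t')>0$.

Otherwise, $\gamma(1)>1$ and $\alpha'$ ends in $S_2$, where $U=1$ and $Y\ge0$. At the last time $\alpha$ is on the level $U=1$, class 1 leads, so $Y\le0$ there. This is again a contradiction.

**Part (d).** As $p\to1$, the weights of the states in $[\alpha_1^0,1]\times[0,1]$ approach a compact part of the positive $w_1$-axis. So for $p$ near $1$, $s_1>0$ on this rectangle and the orbit reaches the edge $\alpha_1=1$. If $\rho\neq0$, then for such $p$ the margin $s_2$ has the sign of $\rho$ on that whole edge. Now apply (b). The formula for the squared loss follows from (6) below. ∎

## C Proof of Theorem 4.2

### C.1 From Single Crossing to the Thresholds

All states in this subsection lie in $(0,1]^2$. Each step has a mirror image with the classes exchanged.

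**Step 1: decline is permanent.** By SC and Theorem 4.1(b), the limit is $(1,0)$ if and only if the orbit enters $\{s_2<0\}$. Once there, it stays there.

**Step 2: zero margins.** Let $s_2(\alpha(0))=0$, so that $s_1>0$. If $\alpha_1(0)=1$, the state is an equilibrium. If $\alpha_1(0)<1$, we claim that the orbit enters $\{s_2<0\}$ at arbitrarily small times.

Otherwise, $s_2\ge0$ on a short interval on which $\alpha_1$ increases strictly. Then $y=\alpha_2(t)-\alpha_2(0)\ge0$. With $K$ a local Lipschitz constant of $f_2$, SC gives

$$\dot y\le f_2(\alpha(t))\le f_2(\alpha_1(t),\alpha_2(0))+Ky\le Ky .$$

So $y=0$, and SC gives $s_2<0$ for $t>0$, a contradiction. It follows that the disjoint sets $\{s_1\le0\}$ and $\{s_2\le0\}$ are forward invariant.

**Step 3: joint retention.** Suppose the orbit meets neither set. By Theorem 4.1(a), one class, say class 1, is saturated from some time $t$ onwards. By SC, $s_2>0$ on the compact segment $\{1\}\times[\alpha_2(t),1]$. The orbit therefore reaches $(1,1)$ in finite time, and both margins are positive there.

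**Step 4: comparison.** *If the orbit for $p$ meets $\{s_2\le0\}$, then the orbit from the same $\alpha^0$ for any $p'>p$ converges to $(1,0)$.*

In weight coordinates, (2) reads $\dot w_i=p_iw_ih_i(w)$, subject to the caps $w_i\le p_i$. The functions $h_i$ and $s_i$ do not depend on $p$. Call the two orbits $w$ and $w'$, so that $w'_1(0)>w_1(0)$ and $w_2'(0)<w_2(0)$. Let $T$ be the first time at which $s_2(w)\le0$, and put $\bar w=w(T)$.

By Step 2, $s_1>0$ along $w$ on $[0,T]$. Both weights are thus non-decreasing on $[0,T]$. If $w_1'(0)\ge\bar w_1$, then $\bar w\prec w'(0)$, and SC and Step 1 finish the proof. So assume $w_1'(0)<\bar w_1$, which forces $T>0$.

We have $w_1<p$ on $[0,T)$. Otherwise $\bar w\preceq w(t)$ for some $t<T$, and SC would give $s_2(w(t))\le0$. The path of $w$ up to time $T$ is therefore the graph of a continuous non-decreasing function $G$ on $[w_1(0),\bar w_1]$. At interior points where $G<1-p$,

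$$G'=\frac{1-p}{p}\,\Lambda,\qquad \Lambda(w)=\frac{w_2h_2(w)}{w_1h_1(w)}>0 .$$

By SC and Lemma 3.2, $s_1>0$ on the compact region between this graph and the $w_1$-axis. The orbit $w'$ starts in this region, strictly below the graph. While it remains there, $w_1'\le p<p'$, so $w_1'$ increases at a rate bounded away from zero.

Suppose $w'$ first touches the graph at a time $\tau$ with $w_1'(\tau)<\bar w_1$. At that point $G=w_2'\le1-p'<1-p$. For almost every time near $\tau$,

$$\frac{d}{dt}\big(w_2'-G(w_1')\big)\le\dot w_1'\Big[\frac{1-p'}{p'}\Lambda(w')-\frac{1-p}{p}\Lambda\big(w_1',G(w_1')\big)\Big]<0 .$$

A quantity that is negative before $\tau$ and decreasing near $\tau$ cannot vanish at $\tau$. Hence $w'$ reaches a point with $w_1'=\bar w_1$ and $w_2'\le\bar w_2$. At that point $s_2\le0$ by SC, and class 1 is not saturated. Steps 1 and 2 prove the claim.

**Step 5: the thresholds.** Let $\mathcal P_+$ and $\mathcal P_-$ be the sets of $p$ with limits $(1,0)$ and $(0,1)$ respectively. By Step 1 and continuous dependence, $\mathcal P_+$ is open. It contains $(P(\alpha^0),1)$, and by Step 4 it is closed upwards. The mirror statements hold for $\mathcal P_-$, and the two sets are disjoint. Hence

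$$\mathcal P_+=(p_+,1),\qquad \mathcal P_-=(0,p_-),\qquad 0<p_-\le p_+\le P(\alpha^0).$$

If $p_-<p<p_+$, Step 4 shows that the orbit meets neither $\{s_1\le0\}$ nor $\{s_2\le0\}$. Step 3 then gives the limit $(1,1)$.

If the orbit comes to rest with $s_2=0$, then $p\ge p_+$ by Step 4 and $p\notin\mathcal P_+$, so $p=p_+$. Likewise, resting with $s_1=0$ forces $p=p_-$. Conversely, the set of $p$ for which the orbit reaches $(1,1)$ with both margins positive is open, because a small square at that corner is trapping for all nearby $p$. So this set contains neither $p_+$ nor $p_-$. At these two values, Steps 1–3 leave only the possibility that the orbit rests at a zero margin.

If $\alpha_1^0<1$, Step 2 shows that $P(\alpha^0)\in\mathcal P_+$, so $p_+<P(\alpha^0)$. Finally, let $p<P(1,\alpha_2^0)$. By SC, $s_2>0$ on $(0,1]\times\{\alpha_2^0\}$, so $\alpha_2$ never falls below $\alpha_2^0$. This proves (4).

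### C.2 Single Crossing for the Squared Loss

Define

$$N=w_1\Sigma_1+w_2\Sigma_2+\lambda I,\qquad M=[m_1\ \ m_2],\qquad H=(M^\top N^{-1}M)^{-1}.$$

Let $\xi_1,\xi_2$ be the columns of $N^{-1}MH$. They are characterised by $m_i^\top\xi_j=\mathbf 1_{i=j}$ and $N\xi_j\in\operatorname{span}(m_1,m_2)$. Direct multiplication and differentiation give

$$H_{jk}=\xi_j^\top N\xi_k,\qquad \partial H_{jk}/\partial w_i=\xi_j^\top\Sigma_i\xi_k.\tag{5}$$

For $s=M^\top\theta$ we have $2L=\sum_iw_i(1-s_i)^2+\theta^\top N\theta$. The minimum of $\theta^\top N\theta$ for given $s$ is $s^\top Hs$. The optimal margins therefore solve $(H+\operatorname{diag}w)s=w$, and

$$s_2=\frac{(H_{11}+w_1)w_2-H_{12}w_1}{\det(H+\operatorname{diag}w)},\qquad H_{12}=\frac{\mu_1^\top N^{-1}\mu_{-1}}{\det(M^\top N^{-1}M)}.\tag{6}$$

For positive weights, $s_2$ has the sign of $J=1+H_{11}/w_1-H_{12}/w_2$. By (5),

$$\begin{aligned}\frac{\partial J}{\partial w_1}&=-\frac{\xi_1^\top(w_2\Sigma_2+\lambda I)\xi_1}{w_1^2}-\frac{\xi_1^\top\Sigma_1\xi_2}{w_2},\\ \frac{\partial J}{\partial w_2}&=\frac{\xi_1^\top\Sigma_2\xi_1}{w_1}+\frac{\xi_1^\top(w_1\Sigma_1+\lambda I)\xi_2}{w_2^2}.\end{aligned}\tag{7}$$

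**Claim.** Under (3), $\xi_1^\top\xi_2>0$, and $\xi_1^\top Q\xi_2\ge0$ for every $Q\succ0$ with condition number at most $\kappa$.

Given the claim, $J$ is strictly decreasing in $w_1$ and strictly increasing in $w_2$. Also $H_{12}>0$, so $s_2<0$ on the positive $w_1$-axis. Exchanging the classes gives the rest of SC.

*Proof of the claim.* Let $\hat m_i=m_i/|m_i|$ and $z_\pm=|m_1|\xi_1\pm|m_2|\xi_2$. Then

$$z_+^\top Qz_+-z_-^\top Qz_-=4|m_1||m_2|\,\xi_1^\top Q\xi_2.\tag{8}$$

Since $(\hat m_1+\hat m_2)^\top z_+=2$ and $|\hat m_1+\hat m_2|=2\sin(\psi/2)$, we have $|z_+|\ge1/\sin(\psi/2)$.

The orthogonal projection of $z_-$ onto $\operatorname{span}(m_1,m_2)$ is $z^0=(\hat m_1-\hat m_2)/(2\cos^2(\psi/2))$, which has length $1/\cos(\psi/2)$. As $Nz_-$ lies in that span,

$$z_-^\top Nz_-=z^{0\top}Nz_-\le|z^0|\,|Nz_-| .$$

The matrix $N$ is a non-negative combination of matrices with condition number at most $\kappa$, so its spectrum lies in some interval $[a,\kappa a]$. From $(N-aI)(\kappa aI-N)\succeq0$ we obtain Kantorovich's inequality:

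$$(\kappa+1)a\,z^\top Nz\ge|Nz|^2+\kappa a^2|z|^2\ge2a\sqrt\kappa\,|z|\,|Nz| .$$

Taking $z=z_-$ and combining these bounds,

$$\frac{|z_-|}{|z_+|}\le\frac{\kappa+1}{2\sqrt\kappa}\tan\frac\psi2\le\frac1{\sqrt\kappa}.$$

The ratio is strictly less than $1$: this is immediate if $\kappa>1$, and it follows from $\psi<\pi/2$ if $\kappa=1$. Both assertions now follow from (8). ∎

### C.3 Single Crossing for the Logistic and Hinge Losses

With isotropic covariances, a component of $\theta$ orthogonal to both means only adds noise and penalty. So $\theta^*$ lies in the plane of the means. Choose an orthonormal basis $u,e$ of this plane with $m_2=|m_2|e$ and $m_1=au-be$, where $a>0$. Since $\psi<\pi/2$, also $b>0$.

Let $X_1\sim\mathcal N(a,\sigma_1^2)$ and $X_2\sim\mathcal N(0,\sigma_2^2)$, and put

$$q_i(r)=\mathbb E[-\phi'(rX_i)]>0,\qquad k_i(r)=\mathbb E[-\phi'(rX_i)X_i].$$

Each $k_i$ is non-increasing by convexity, and $k_1(0)>0=k_2(0)$. For $w_1>0$, the minimiser $r=r(w)$ of $L(ru,w)$ solves

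$$w_1k_1(r)+w_2k_2(r)=\lambda r.\tag{9}$$

Thus $r>0$ and $k_2(r)\le0<k_1(r)$. These signs in (9) show that $r(w)$ is non-decreasing along $\prec$, and that it increases strictly if $w_1$ does. Hence $r/w_2$ is strictly increasing along $\prec$.

Orthogonal Gaussian coordinates are independent, so

$$\nabla_\theta L(ru,w)=\beta e,\qquad \beta=w_1bq_1(r)-w_2|m_2|q_2(r).$$

If $\beta=0$, then $\theta^*=ru$ and $s_2=0$. Otherwise, strong convexity gives $-\beta\,e^\top\theta^*\ge\lambda|ru-\theta^*|^2>0$. In both cases $s_2$ has the sign of $-\beta$. In particular, $s_2<0$ when $w_2=0$. For $w_2>0$, equation (9) gives

$$\frac{w_1q_1}{w_2q_2}=\frac{q_1(r)}{k_1(r)}\cdot\frac{-k_2(r)+\lambda r/w_2}{q_2(r)} .$$

This ratio increases strictly along $\prec$ provided that $q_2$ is non-increasing and $k_1/q_1$ is non-increasing wherever it is positive. These two facts, with their mirror images, therefore imply SC. We check them for $r>0$.

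*Hinge loss.* Here $q_2=\mathbb P(X_2<1/r)$ and $k_1/q_1=\mathbb E[X_1\mid X_1<1/r]$. Both are non-increasing.

*Logistic loss.* Here $q_2=1/2$ by symmetry. Also $k_1/q_1=\mathbb EX$, where the density $\nu$ of $X$ is proportional to the density of $X_1$ divided by $1+e^{rx}$. With $r_0=2a/\sigma_1^2$, we have $\nu(x)/\nu(-x)=e^{(r_0-r)x}$. Therefore

$$\mathbb E\big[X\,\big|\,|X|\big]=|X|\tanh\big((r_0-r)|X|/2\big),$$

so $k_1>0$ exactly when $r<r_0$. Differentiating in $r$,

$$\frac{d}{dr}\frac{k_1}{q_1}=-\frac12\operatorname{Var}X-\frac12\operatorname{Cov}\big(X,\;X\tanh(rX/2)\big).$$

For $r<r_0$, conditioning on $|X|$ turns the last covariance into the covariance of two increasing functions of $|X|$. It is non-negative, so the derivative is negative. This completes the proof of Theorem 4.2. ∎

## D Proof of Theorem 4.3

**Part (a).** If $\psi\ge\pi/2$, take $\Sigma_1=\Sigma_2=I$. Then $H_{12}\le0$, so $s_2>0$ at all positive weights by (6). No value of $p$ leads to $(1,0)$.

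Now let $\psi<\pi/2$ and $\tan(\psi/2)>2/(\kappa+1)$. Write $S=\sin(\psi/2)$ and $C=\cos(\psi/2)$. Take unit means $\hat m_1=(S,C,0)$ and $\hat m_2=(S,-C,0)$, so that $\hat m_1$ and $-\hat m_2$ form the angle $\psi$. Let

$$B=(\kappa)\oplus\frac1{\kappa+1}\begin{pmatrix}\kappa^2+1&-\sqrt\kappa(\kappa-1)\\-\sqrt\kappa(\kappa-1)&2\kappa\end{pmatrix},$$

whose eigenvalues are $\kappa,\kappa,1$. For $N=B$, the vectors of Section C.2 are

$$z_+=\frac1S(1,0,0),\qquad z_-=\frac1C\Big(0,1,\frac{\kappa-1}{2\sqrt\kappa}\Big).$$

Put $Q=I+(\kappa-1)z_-z_-^\top/|z_-|^2$, which has condition number $\kappa$. Then

$$z_+^\top Bz_+=\frac\kappa{S^2}>\frac{\kappa+1}{2C^2}=z_-^\top Bz_-,\qquad z_+^\top Qz_+=\frac1{S^2}<\frac{(\kappa+1)^2}{4C^2}=z_-^\top Qz_- .$$

By (8) and continuity, we may fix $\epsilon>0$ such that the quantities $\hat H,\hat\xi_i$ for the unit means and $N=B+\epsilon Q+\epsilon^2I$ satisfy

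$$\hat H_{12}>0,\qquad \hat\xi_1^\top(Q+\epsilon I)\hat\xi_2<0 .$$

For small $v>0$, define the instance by

$$p_0=1-2v,\quad\Sigma_1=\frac{\epsilon Q}{p_0},\quad\Sigma_2=\frac Bv,\quad\lambda=\epsilon^2,\quad m_i=\ell\,\hat m_i,\quad \ell^2=\frac{\hat H_{12}}v-\frac{\hat H_{11}}{p_0}>0 .$$

At $p=p_0$ and $\alpha=(1,\frac12)$, the weights are $(p_0,v)$ and $N$ is the matrix just fixed. Since $H=\hat H/\ell^2$, we have $J=0$ there. By (7),

$$\ell^2\frac{\partial J}{\partial w_2}=\frac{\hat\xi_1^\top B\hat\xi_1}{p_0v}+\frac{\epsilon\,\hat\xi_1^\top(Q+\epsilon I)\hat\xi_2}{v^2},$$

which is negative for small $v$. Also $s_1>0$ at this state, by Lemma 3.2.

There is thus a small rectangle $[1-\zeta',1]\times[\frac12-\zeta,\frac12+\zeta]$ with $s_1>0$ throughout, $s_2>0$ on its bottom side and $s_2<0$ on its top side. These signs persist for $p$ near $p_0$. The rectangle is forward invariant, so every orbit starting in it converges to some $(1,x)$ with $0<x<1$. Near the top side we have $s_2<0$ and $H_{12}>0$, which means $p>p^*$. The conclusion of Theorem 4.2 allows a non-corner limit for at most two values of $p$, so it fails here.

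**Part (b).** Take $\Sigma_1=\operatorname{diag}(1,\dots,d)$, $\Sigma_2=I$, $\lambda=1$ and $\mu_1=(1,\dots,1)$. Define the coordinates of $\mu_{-1}$ by the partial-fraction expansion

$$c(p):=\frac{\prod_{j=1}^{d-1}(t_j-p)}{\prod_{k=1}^d(kp+1)}=\sum_{k=1}^d\frac{(\mu_{-1})_k}{kp+1}=\mu_1^\top(p\Sigma_1+I)^{-1}\mu_{-1}.$$

The means are linearly independent because $c$ changes sign. By (6), $s_2$ at $\alpha=(1,0)$ has the sign of $-c(p)$. Theorem 4.1(b) now gives the assertion.

**Part (c).** Since $\partial A^{-1}/\partial\alpha_1=-pA^{-1}(\Sigma_1+\mu_1\mu_1^\top)A^{-1}$, the upper bound in the second condition of [1, Theorem 4.2] is equivalent to $\partial p^*/\partial\alpha_1\le0$. From $M^\top A^{-1}M=(H+\operatorname{diag}w)^{-1}$ we get

$$\frac{p^*}{1-p^*}=\alpha_2\cdot\frac{H_{11}+w_1}{\alpha_1H_{12}} .$$

Use the instance of (b). At $\alpha=(1,0)$, the logarithmic $\alpha_1$-derivative of the last fraction is $-p\,c'(p)/c(p)+O(1)$. This tends to $+\infty$ as $p\uparrow t_1$.

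Fix $p$ slightly below $t_1$. On a small rectangle at $(1,0)$, every state with $\alpha_2>0$ then has $s_2<0$ and $\partial p^*/\partial\alpha_1>0$. Orbits from these states remain in the rectangle and converge to $(1,0)$. ∎

## E Proof of Theorem 4.4

Write $\mathbb E_t$ for expectation given the history before step $t$, and $F_h$ for the flow of (2).

**Step 1: tracking.** Let $e_t=\theta_t-\theta^*(w_t)$. Fix $\epsilon\in(0,1)$ and put $V(e)=(|e|-\epsilon)_+^2$, whose gradient is 2-Lipschitz. By Lemma 3.1 and Assumption 2, the increment $\Delta_t=e_{t+1}-e_t$ satisfies

$$\big|\mathbb E_t\Delta_t+\eta_t\nabla_\theta L(\theta_t,w_t)\big|\le C\delta_t,\qquad \mathbb E_t|\Delta_t|^2\le C\eta_t^2\big(1+V(e_t)\big).$$

Strong convexity gives $e_t^\top\nabla_\theta L(\theta_t,w_t)\ge\lambda|e_t|^2$. For $t$ so large that $C\delta_t\le\lambda\epsilon\eta_t$ and $C\eta_t\le\lambda$, it follows that

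$$\mathbb E_tV(e_{t+1})\le(1-\lambda\eta_t)V(e_t)+C\eta_t^2.\tag{10}$$

The Robbins–Siegmund theorem [15] states that if non-negative adapted sequences satisfy $\mathbb E_tV_{t+1}\le V_t-a_t+b_t$ with $\sum b_t<\infty$, then $V_t$ converges and $\sum a_t<\infty$ almost surely. Hence $V(e_t)\to0$. As $\epsilon$ is arbitrary, $e_t\to0$ almost surely.

For part (b), let $K_n=(\sup_{t\ge n}\delta_t/\eta_t)^{-1/2}$, which tends to infinity. Let $n'$ be the first index with $\sum_{n\le t<n'}\eta_t\ge K_n$. Then $\sum_{n\le t<n'}\delta_t\to0$, so $\alpha_{n'}\to\alpha^0$ as $n\to\infty$. Iterating (10) gives $\mathbb EV(e_{n'})\to0$. The maximal inequality for the non-negative supermartingale $V(e_t)+C\sum_{k\ge t}\eta_k^2$ then gives $\sup_{t\ge n'}|e_t|\to0$ in probability.

**Step 2: shadowing.** Write $\chi_t=f(\alpha_t)+\beta_t+\varepsilon_t$, where $\varepsilon_t=\chi_t-\mathbb E_t\chi_t$. The sums $\sum\delta_t\varepsilon_t$ converge almost surely. By Doob's inequality, their partial sums after $n'$ are uniformly small in probability as $n\to\infty$.

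The bias $\beta_t$ tends to zero with $e_t$, uniformly in the state. Near the origin this holds because $|\beta_{i,t}|\le2\alpha_{i,t}$. Away from the origin, $\theta^*$ lies in a compact set not containing $0$, near which the accuracies are uniformly continuous.

Let $\bar\alpha$ interpolate $\alpha_t$ linearly on the clock $\sum\delta_t$, and fix $T$. Consider any sequence of time windows $[\tau,\tau+T]$ on which the step sizes, the biases and the partial sums of $\delta_t\varepsilon_t$ tend uniformly to zero. We claim that along this sequence

$$\sup_{0\le h\le T}\big|\bar\alpha(\tau+h)-F_h(\bar\alpha(\tau))\big|\to0.\tag{11}$$

The paths are uniformly Lipschitz, so every subsequence has a uniformly convergent further subsequence, with some limit $x$. The function $x_i(h)-x_i(0)-\int_0^hf_i(x)$ is the limit of the accumulated clipping corrections. It is locally non-increasing where $x_i>0$, and locally non-decreasing where $x_i<1$.

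Thus $\dot x_i=f_i$ almost everywhere on $\{0<x_i<1\}$. Almost everywhere on $\{x_i=1\}$ we have $\dot x_i=0\le f_i$, and almost everywhere on $\{x_i=0\}$ we have $\dot x_i=0=f_i$. So $x$ solves (2), and Lemma 3.1 proves the claim.

In particular, (11) holds almost surely as $\tau\to\infty$. As $n\to\infty$, it also holds in probability, uniformly over all windows after step $n'$.

**Step 3: convergence.** Fix a sample path on which (11) holds, and let $\mathcal L$ be the limit set of $\bar\alpha$. By (11), $\mathcal L$ is forward invariant. We use the following barrier principle.

*Let $g$ be continuous. Suppose that every $x\in\mathcal L$ with $g(x)\ge c$ satisfies $g(F_hx)>c$ for all $h>0$. Then either $g\le c$ on all of $\mathcal L$, or $g\ge c$ on all of $\mathcal L$.*

Indeed, for large $\tau$, $g(\bar\alpha(\tau))\ge c$ implies $g(\bar\alpha(\tau+1))\ge c$. Otherwise a subsequential limit would give $x\in\mathcal L$ with $g(x)\ge c\ge g(F_1x)$. If $g>c$ somewhere on $\mathcal L$, then $g(\bar\alpha(\tau+k))\ge c$ for some $\tau$ and all integers $k\ge0$. By (11), every point of $\mathcal L$ is then of the form $F_hx$ with $0\le h\le1$, $x\in\mathcal L$ and $g(x)\ge c$. This proves the principle.

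Apply it to $g=U$ and every positive $c\notin\{1,\gamma(1)\}$. It shows that $U$ is constant on $\mathcal L$. By (★), either $\mathcal L=\{0\}$ or $\mathcal L$ lies in one $S_i$, say $S_1$.

In the latter case, the flow on $\mathcal L$ is the scalar flow on the edge $\alpha_1=1$. For $c\in(0,1)$, apply the principle to $g=\alpha_2$ at level $c$ if $f_2(1,c)>0$, and to $g=-\alpha_2$ at level $-c$ if $f_2(1,c)<0$. By Lemma 3.3, this covers all but finitely many $c$. So $\mathcal L$ is a single point, and it is an equilibrium by invariance. Together with Step 1, this proves (a).

**Step 4: the threshold.** Let $p\ne p_\pm$, and let $x^*$ be the corner given by Theorem 4.2. By SC and Section C.1, both margins at $x^*$ are non-zero and push the rates towards $x^*$. So for small $r$, the set $\mathcal B$ of states within sup-distance $r$ of $x^*$ contains no other equilibrium and is attracted uniformly to $x^*$.

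Choose $T$ such that $F_T$ maps $\mathcal B\cup\{\alpha^0\}$ to within $r/4$ of $x^*$. For large $n$, $F_T(\alpha_{n'})$ is within $r/2$ of $x^*$. With probability tending to $1$, the error in (11) is at most $r/2$ on every window after step $n'$. On that event, induction shows that $\bar\alpha$ lies in $\mathcal B$ at the times $T,2T,\dots$ after step $n'$. Its limit is then an equilibrium in $\mathcal B$, and so equals $x^*$. ∎
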